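\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\q}{\mathbf{q}}
\DeclareMathOperator{\id}{I}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The limit shape of the control energy for a Jordan block]{On the limit shape of the minimal control energy for finite sections of an infinite Jordan block}
\author{Claude}
\date{Autonomous unpublished manuscript}

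\begin{abstract}
We study the least energy that brings the first $N$ equations of the system $\dot y_n=\lambda y_n+y_{n+1}+f_n$, $-1<\lambda<1$, to rest in time $\tau N$. As $N\to\infty$, a sharp front appears in the plane of the position $n/N$ and the frequency $\theta$. A unit state concentrated away from the front and from the ends of the chain costs $2(\lambda+\cos\theta)_+$ on one side of the front and nothing on the other. The front is given by an obstacle problem in the unit disc, and it determines the limiting eigenvalue distribution of the inverse Gramian. For $\lambda\ne0$ the front stops moving at an explicit value of $\tau$. For $0<\lambda<1$ its final position is given by the harmonic measure of a circular segment, and the determinant of the infinite-horizon Gramian is a weighted count of alternating sign matrices.
\end{abstract}
\maketitle

\section{Statement of the problem}\label{sec:problem}

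A common way to control an infinite system of ODEs is to cut it after $N$ equations. Azamov, Ibragimov, Mamayusupov and Ruziboev \cite{AIMR} showed how much this can change the system
\begin{equation}\label{eq:infinite}
\dot y_n=\lambda y_n+y_{n+1}+f_n,\qquad n\ge1,
\end{equation}
in $\ell^2$. Its finite sections are asymptotically stable for all $\lambda<0$, while \eqref{eq:infinite} is so only for $\lambda\le-1$. Using Gramians, they proved global null-controllability under an energy constraint for $\lambda\le-1$, with bounds that depend on the initial state through its norm. Time-optimal controls for another class of countable systems were later found in \cite{RMIK}.

In a fixed dimension the minimal energy on long horizons is well understood, see \cite{BC}; see \cite{PZ} for systems in which it tends to zero. For translation invariant systems, quadratic control problems split into independent problems, one for each frequency \cite{BPD}. Long finite chains need not behave like their translation invariant versions, as was observed for Riccati equations in \cite{CIZ}. Potential theory was used in \cite{Ols} to bound the smallest eigenvalue of a Gramian, and sharp threshold times for the worst-case cost of a transport-diffusion equation with boundary control were recently found in \cite{KL}. We do not know of a result that describes the inverse Gramian of a long non-normal chain state by state.

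Here we ask \emph{how the energy needed to stop a long section of \eqref{eq:infinite} depends on where the initial state is located}. Every coordinate has its own control, and all the equations but the last are alike. One would therefore expect the location to be irrelevant, except near the two ends. We show that this fails for $-1<\lambda<1$, and we find the limiting cost as a function of position, frequency and horizon.

The results are stated below. Section \ref{sec:front} constructs the front, Section \ref{sec:energy} proves the main theorem, Section \ref{sec:unstable} deals with the case $\lambda>0$, and Section \ref{sec:disc} contains comments and questions.

\medskip
Fix $\lambda\in(-1,1)$ and consider in $\CC^N$, with the Euclidean norm, the system
\[
\dot\y=A_N\y+\f,\qquad A_N=\lambda\id+E_N,\qquad E_N(y_1,\dots,y_N)=(y_2,\dots,y_N,0).
\]
Complex states are allowed only for convenience. Put
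\[
W_N(T)=\int_0^Te^{-tA_N}e^{-tA_N^*}\,dt,\qquad P_N(T)=W_N(T)^{-1}.
\]
A control steers the initial state $\y$ to $0$ at time $T$ if and only if
\begin{equation}\label{eq:moment}
\y+\int_0^Te^{-tA_N}\f(t)\,dt=0 .
\end{equation}
It is classical \cite[Chapter 1]{Coron} that the least value of the energy $\int_0^T\|\f\|^2dt$ under \eqref{eq:moment} is $\langle P_N(T)\y,\y\rangle$, and that it is attained at
\begin{equation}\label{eq:optimal}
\f(t)=-e^{-tA_N^*}P_N(T)\y .
\end{equation}
The matrices $P_N(T)$ decrease with $T$. If $\lambda>0$ we also allow $T=\infty$, which gives the infimum of the energy over all horizons. As in \cite{AIMR}, the bound $\|e^{tA_N}\|\le e^{(1+\lambda)t}$, $t\ge0$, yields
\begin{equation}\label{eq:bound}
\|P_N(T)\|\le\frac{2(1+\lambda)}{1-e^{-2(1+\lambda)T}}\le5\qquad\text{for }T\ge1 .
\end{equation}

Let $\DD$ be the open unit disc and $\TT$ the unit circle with normalized Lebesgue measure $\mu$. We identify a state $\y$ isometrically with the polynomial
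\[
Y(z)=\sum_{n=1}^Ny_nz^{N-n}\in L^2(\TT,\mu).
\]
Then $A_N$ is multiplication by $a(z)=\lambda+z$ modulo $z^N$. Write
\[
b(z)=\lambda+\re z,\qquad b_\pm=\max(\pm b,0),\qquad\Gamma=\{\zeta\in\TT:\ b(\zeta)>0\}.
\]
Thus $\Gamma$ is the arc of unstable frequencies. In a translation invariant chain, the frequency $\zeta$ costs $2b_+(\zeta)$ on a long horizon. This cannot be the answer for $A_N$. Indeed, for $\lambda>0$ the equation $A_NW_N(\infty)+W_N(\infty)A_N^*=\id$ gives $N^{-1}\tr P_N(\infty)=2\lambda$, which is less than $\int2b_+\,d\mu$.

The correct answer involves an obstacle problem. For $0<\tau<\infty$ let $\mathcal V_\tau$ be the family of subharmonic functions $v$ on $\DD$ such that
\[
v(z)+\log|z|\le\tau b_-(z),\qquad0<|z|<1 .
\]

\begin{proposition}\label{prop:exist}
The family $\mathcal V_\tau$ has a largest element $V_\tau$. Let $u_\tau=\tau b_--\log|z|-V_\tau$. Then the limit
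\[
h_\tau(\zeta)=\lim_{t\downarrow0}\frac{u_\tau(e^{-t}\zeta)}{t}
\]
exists locally uniformly on $\Gamma$, is continuous, and satisfies $0\le h_\tau\le1$.
\end{proposition}

For $\lambda\neq0$ and large $\tau$ this function is elementary. Put
\[
\delta=\arccos|\lambda|,\qquad\nu=\frac{\pi}{\pi-\delta},\qquad\tau_c=\frac{2\nu\tan(\nu\delta/2)}{\sin\delta}.
\]
If $\lambda<0$, let $h_\infty=0$. If $\lambda>0$, let
\begin{equation}\label{eq:hinf}
h_\infty(e^{i\theta})=\frac{\nu\sin\nu\delta}{\sin\delta}\cdot\frac{\cosh x-\cos\delta}{\cosh\nu x-\cos\nu\delta},\qquad\text{where }\cosh x=\frac{1+\lambda\cos\theta}{\lambda+\cos\theta}.
\end{equation}

\begin{proposition}\label{prop:explicit}
Let $0<|\lambda|<1$. If $\tau\ge\tau_c$, then $h_\tau=h_\infty$. If $\tau<\tau_c$, then $h_\tau>h_\infty$ everywhere on $\Gamma$. For $\lambda>0$, the measure $h_\infty\,d\mu$ is the restriction to $\Gamma$ of the harmonic measure at $0$ of the segment $\{z\in\DD:\re z>-\lambda\}$.
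\end{proposition}

We call the curve $\{(1-h_\tau(\zeta),\zeta):\zeta\in\Gamma\}\subset[0,1]\times\TT$ the \emph{front}, and we set
\[
p_\tau(s,\zeta)=\begin{cases}2b(\zeta)&\text{if }\zeta\in\Gamma\text{ and }s>1-h_\tau(\zeta),\\0&\text{otherwise.}\end{cases}
\]
Let $J\subset(0,1)$ be a compact interval and $K\subset\TT$ a compact set. We say that a bounded sequence of states $Y_N\in\CC^N$ is \emph{localized in $J\times K$} if the $n$-th coordinate of $Y_N$ vanishes whenever $n/N\notin J$, and $\int_{\TT\setminus K}|Y_N|^2d\mu\to0$.

We can now state our main theorem.

\begin{theorem}\label{main}
Let $-1<\lambda<1$ and $0<\tau<\infty$, or let $0<\lambda<1$ and $\tau=\infty$. Then the following hold as $N\to\infty$.
\begin{itemize}
\item[(i)] If $Y_N$ is localized in a set $J\times K$ that does not meet the front, and $s\in J$, then
\[
\|P_N(\tau N)Y_N-p_\tau(s,\cdot)Y_N\|_{L^2(\TT)}\to0 .
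\]
\item[(ii)] Let $\psi\in C[0,1]$, $\zeta\in\Gamma$ and $y_n=N^{-1/2}\psi(n/N)\zeta^n$. Then the minimal energy satisfies
\[
\langle P_N(\tau N)\y,\y\rangle\to2(\lambda+\re\zeta)\int_{1-h_\tau(\zeta)}^1|\psi(s)|^2\,ds .
\]
\item[(iii)] For every continuous $\Phi:\RR\to\RR$,
\[
\frac1N\tr\Phi\big(P_N(\tau N)\big)\to\Phi(0)+\int_\Gamma\big(\Phi(2b)-\Phi(0)\big)h_\tau\,d\mu .
\]
\end{itemize}
\end{theorem}

For example, let $-1<\lambda<0$, the range in which the sections are stable and \eqref{eq:infinite} is not. Then the state $N^{-1/2}(1,\dots,1)$ can be stopped in time $\tau N$ at vanishing cost if and only if $\tau\ge\tau_c$. For $\lambda=-1/2$ this threshold is $2\sqrt3$.

For $0<\lambda<1$ and $\tau\ge\tau_c$, item (iii) has a probabilistic reading. Start a planar Brownian motion at $\lambda$, the eigenvalue of the sections. Stop it when it reaches the imaginary axis or the circle $\lambda+\TT$, which bounds the spectrum of the infinite system. Then twice its real part has the limiting distribution of the eigenvalues of $P_N(\tau N)$.

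When $\lambda>0$, every nonzero uncontrolled solution of a section grows exponentially. Nevertheless, a fixed proportion of the chain can be stopped at vanishing cost. To state this, recall that an \emph{alternating sign matrix} is a square matrix with entries $0,\pm1$ in which the nonzero entries of each row and column alternate in sign and sum to $1$. Let $\mathrm{ASM}_N$ be the set of those of size $N$, and let $\iota(M)=\sum_{i<i',\,j'\le j}M_{ij}M_{i'j'}$.

\begin{theorem}\label{unstable}
Let $0<\lambda<1$ and $s_*=1-\nu\tan(\delta/2)\cot(\nu\delta/2)\in(0,1)$.
\begin{itemize}
\item[(i)] Let $\tau_c\le\tau\le\infty$. The maximum of $\langle P_N(\tau N)\y,\y\rangle$ over unit vectors with $y_n=0$ for $n>sN$ tends to $0$ if $0<s<s_*$, and to $2(1+\lambda)$ if $s_*<s\le1$.
\item[(ii)] For every $N$,
\[
\det W_N(\infty)=(2\lambda)^{-N^2}\sum_{M\in\mathrm{ASM}_N}(2\lambda)^{2\iota(M)} .
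\]
The infimum of the energy needed to stop $(1,0,\dots,0)$ is
\[
\frac{\det W_{N-1}(\infty)}{\det W_N(\infty)}=(1+o(1))\left(\frac{\sin\nu\delta}{\nu\sin\delta}\right)^{2N-1}.
\]
\end{itemize}
\end{theorem}

For $\lambda=1/2$ we get $s_*=1-\sqrt3/2$. The determinants are then $1,2,7,42,429,\dots$, and the cost of $(1,0,\dots,0)$ is of order $(16/27)^N$.

In item (ii), only the link with control is new. Once the Gramian is identified, we use Izergin's formula \cite{Ize} and the asymptotics of Bleher and Fokin \cite{BF}. For $\lambda=1/2$ the resulting determinant appears in \cite[Section 5]{GX}, and weighted versions are treated in \cite{BDZ}.

\section{The front}\label{sec:front}

We use standard facts on subharmonic functions, see \cite{Ran}. The chord $L=\{z\in\DD:b(z)=0\}$ cuts the disc into the two segments $D_\pm=\{z\in\DD:\pm b(z)>0\}$.

\begin{proof}[Proof of Proposition \ref{prop:exist}]
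The function $\tau b_-$ belongs to $\mathcal V_\tau$, and every element of $\mathcal V_\tau$ is at most $2\tau$ by the maximum principle. The upper semicontinuous regularization of $\sup\mathcal V_\tau$ is therefore subharmonic. It belongs to $\mathcal V_\tau$, because the obstacle $\tau b_--\log|z|$ is continuous for $z\neq0$. Hence $V_\tau$ exists, and
\begin{equation}\label{eq:u}
0\le u_\tau(z)\le-\log|z| .
\end{equation}
The obstacle is superharmonic in $D_+$ and in $D_-$. So the Poisson modification of $V_\tau$ in a closed disc contained in one of these sets stays in $\mathcal V_\tau$. By maximality, $V_\tau$ is harmonic in $D_+\cup D_-$.

Thus $u_\tau$ is harmonic in $D_+\setminus\{0\}$, and it tends to $0$ on $\Gamma$ by \eqref{eq:u}. By reflection it extends harmonically across $\Gamma$, and $h_\tau$ is its inner normal derivative. The bounds on $h_\tau$ follow from \eqref{eq:u}.
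\end{proof}

\subsection{The final position of the front}
Let $\lambda\ne0$, and let $\Omega$ be the segment that contains $0$. Let $\phi:\Omega\to\DD$ be a conformal map with $\phi(0)=0$. Define $u_\infty=-\log|\phi|$ in $\Omega$ and $u_\infty=0$ in $\DD\setminus\Omega$.

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
We first compute $\phi$ for $\lambda>0$. For $0<d<\pi$ put
\[
Z_d(w)=\frac{\sin(d-w)}{\sin w}=\sin d\,\cot w-\cos d .
\]
If $2w=\xi+ix$ with $\xi,x$ real, then
\begin{equation}\label{eq:trig}
|\sin w|^2=\frac{\cosh x-\cos\xi}2,\qquad\re\cot w=\frac{\sin\xi}{\cosh x-\cos\xi}.
\end{equation}
The map $Z_d$ is a M\"obius function of $e^{2iw}$, and $|Z_d(w)|<1$ exactly when $\sin(\xi-d)>0$. Hence $Z_d$ maps the strip $d<\xi<d+\pi$ conformally onto $\DD$, with $Z_d(d)=0$.

For $z=Z_\delta(w)$ we have $a(z)=\sin\delta\cot w$. So $\Omega$ corresponds to $\delta<\xi<\pi$, the arc $\Gamma$ to $\xi=\delta$, and the chord $L$ to $\xi=\pi$. Since $\nu\pi=\nu\delta+\pi$, we may take $\phi(z)=Z_{\nu\delta}(\nu w)$. Then
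\begin{equation}\label{eq:phi}
|\phi'(z)|=\frac{\nu\sin\nu\delta}{\sin\delta}\cdot\frac{\cosh x-\cos\xi}{\cosh\nu x-\cos\nu\xi}.
\end{equation}
On $\Gamma$, formula \eqref{eq:trig} gives $\lambda+\cos\theta=\sin^2\delta/(\cosh x-\lambda)$, which is the relation between $x$ and $\theta$ in \eqref{eq:hinf}. So $h_\infty=|\phi'|$ on $\Gamma$. This is both the density of harmonic measure and the inner normal derivative of $u_\infty$.

On $L$, the last fraction in \eqref{eq:phi} equals
\[
\frac{\cosh x+1}{\cosh\nu x+\cos\nu\delta}\le\frac{\cosh x+1}{\cosh x+\cos\nu\delta}\le\frac2{1+\cos\nu\delta},
\]
with equality at $x=0$. Therefore
\begin{equation}\label{eq:tauc}
\max_L|\phi'|=|\phi'(-\lambda)|=\tau_c .
\end{equation}
By the symmetry $z\mapsto-z$, equality \eqref{eq:tauc} holds for $\lambda<0$ as well. In that case $u_\infty=0$ in $D_+$, so $h_\infty$ is again the normal derivative of $u_\infty$ on $\Gamma$.

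Now let $\lambda$ have either sign, and put $V=\tau b_--\log|z|-u_\infty$. This function is continuous in $\DD$ and harmonic off $L$. Its distributional Laplacian is $\tau-|\phi'|$ times the length measure on $L$. The difference $V-V_\tau=u_\tau-u_\infty$ is harmonic in $D_+\cup D_-$. It is nonnegative outside $\Omega$ by \eqref{eq:u}, and inside $\Omega$ by the minimum principle. So $V_\tau\le V$.

If $\tau\ge\tau_c$, then $V$ is subharmonic by \eqref{eq:tauc}. Hence $V\in\mathcal V_\tau$, and so $V_\tau=V$ and $h_\tau=h_\infty$.

If $\tau<\tau_c$, then the mean of $V$ over a small circle centred at $-\lambda$ is strictly less than $V(-\lambda)$. Since $V_\tau\le V$ and $V_\tau$ is subharmonic, we get $V_\tau(-\lambda)<V(-\lambda)$. By upper semicontinuity, $V-V_\tau>0$ near $-\lambda$, and hence everywhere in $D_+$. Hopf's lemma gives $h_\tau>h_\infty$ on $\Gamma$.
\end{proof}

\section{Minimal energy}\label{sec:energy}

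Throughout this section $T=\tau N\ge1$, $N\ge2$ and $P=P_N(T)$. The letter $C$ denotes constants independent of $N$ and of the state. We prove two pointwise estimates in $D_+$, one for the control and one for the adjoint state. Their exponents are opposite, and this is why the front is sharp.

The first estimate follows the weighted Bernstein--Walsh argument, see \cite{ST}.

\begin{lemma}\label{lem:primal}
Let $\lambda,\tau$ be as in Theorem \ref{main} and $\|\y\|\le1$. Let $f(t,z)$ be the polynomial corresponding to the control \eqref{eq:optimal}, and put
\[
F(z)=-\int_0^Te^{-ta(z)}f(t,z)\,dt,\qquad G=F-Y .
\]
Then $G$ is holomorphic in the half-plane $b>0$, and
\[
|G|\le CN\,b^{-1/2}e^{-Nu_\tau}\quad\text{in }D_+ .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, $G$ vanishes at $0$ to order at least $N$. In $\DD$ we have $|Y|\le\sqrt N$ and $|f(t,z)|\le\sqrt N\|\f(t)\|$, and $\int_0^T\|\f\|^2dt\le5$ by \eqref{eq:bound}.

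Let $\tau<\infty$. Then $G$ is entire, and the Cauchy--Schwarz inequality gives $|G|\le CNe^{N\tau b_-}$ in $\DD$. Unless $G\equiv0$, the function $N^{-1}\log|G(z)/(CNz^N)|$ thus belongs to $\mathcal V_\tau$, and so is at most $V_\tau$. In $D_+$ this says that $|G|\le CNe^{-Nu_\tau}$. Since $b<2$, the claim follows.

Let $\tau=\infty$, so that $\Omega=D_+$. The integral converges locally uniformly for $b>0$, and the Cauchy--Schwarz inequality gives $|G|\le C\sqrt{N/b}$ in $D_+$. This proves the claim where $|\phi|\ge1-1/N$, since there $|\phi|^N\ge1/4$. Harnack's inequality for $b\circ\phi^{-1}$ gives $b\ge\lambda/(2N)$ on the curve $|\phi|=1-1/N$. So $|G/\phi^N|\le CN$ on this curve, and hence inside it.
\end{proof}

The second estimate is the main step.

\begin{lemma}\label{lem:dual}
Let $0<\tau<\infty$. Let $\q(t)=e^{-tA_N^*}\q(0)$ satisfy $\int_0^T\|\q\|^2dt\le5$, and put $Q_t(z)=\sum_{n=1}^Nq_n(t)z^{n-N-1}$. Then
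\[
|Q_0|\le CN^3e^{Nu_\tau}\quad\text{in }D_+\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
Since $\|A_N\|\le2$ and $T\ge1$, we have $\|\q(t)\|\le C$ on $[0,T]$. The equations $\dot q_n=-\lambda q_n-q_{n-1}$, with $q_0=0$, read $\partial_tQ_t=-aQ_t+q_N(t)$. Hence
\begin{equation}\label{eq:QT}
|e^{Ta}Q_T-Q_0|=\Big|\int_0^Te^{ta}q_N(t)\,dt\Big|\le\sqrt{5T}\,e^{Tb_+}.
\end{equation}
As $z^NQ_t$ is a polynomial, the functions
\[
\Psi_0=|z^NQ_0|\,e^{NV_\tau},\qquad\Psi_1=|z^Ne^{Ta}Q_T|\,e^{NV_\tau}
\]
are bounded and subharmonic in $\DD$. Let $\Psi=\Psi_0$ where $b\ge0$, and $\Psi=\Psi_1$ where $b<0$. From $|z|^Ne^{NV_\tau}\le e^{Tb_-}$ and \eqref{eq:QT} we obtain
\begin{equation}\label{eq:Psi}
\Psi\le\max(|Q_0|,|Q_T|),\qquad|\Psi_0-\Psi_1|\le\sqrt{5T}\,e^{T|b|}.
\end{equation}
By the first inequality, $\Psi\le C\sqrt N$ in the annulus $1-1/N\le|z|<1$.

Let $|z_0|<1-1/N$, and let $\mathcal M$ denote the mean over the circle $|z-z_0|=1/N$. If the closed disc bounded by this circle misses $L$, then $\Psi(z_0)\le\mathcal M\Psi$. Otherwise $|b|\le2/N$ on the disc, and \eqref{eq:Psi} gives $|\Psi-\Psi_0|\le B:=\sqrt{5T}e^{2\tau}$ there. In both cases
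\[
\Psi(z_0)\le\mathcal M\Psi+2B .
\]
Since $\mathcal M|z|^2=|z_0|^2+N^{-2}$, the bounded function $\widetilde\Psi=\Psi+3BN^2|z|^2$ satisfies
\[
\widetilde\Psi(z_0)\le\mathcal M\widetilde\Psi-B\le\sup_{\DD}\widetilde\Psi-B .
\]
Its supremum over $\DD$ therefore equals its supremum over the annulus. Thus $\Psi\le C\sqrt N+3BN^2\le CN^3$. It remains to note that $\Psi=|Q_0|e^{-Nu_\tau}$ in $D_+\setminus\{0\}$.
\end{proof}

To pass from the disc to the circle we use the standard device of almost analytic extension.

\begin{lemma}\label{lem:osc}
Let $\chi\in C^\infty(\TT)$, let $c,\eps>0$, and let $k\ge1$ be an integer. Suppose that $H$ is holomorphic near the set $\{e^{-t}\zeta:\zeta\in\supp\chi,\ 0\le t\le\eps\}$ and satisfies $|H(e^{-t}\zeta)|\le e^{-cNt}$ on it. Then $|\int\chi H\,d\mu|\le CN^{-k}$, where $C$ does not depend on $H$ or $N$.
\end{lemma}

\begin{proof}
Regard $\chi$ as a function of $\theta$, and put
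\[
R(t)=\int_0^{2\pi}H(e^{i\theta-t})\sum_{j=0}^k\chi^{(j)}(\theta)\frac{(it)^j}{j!}\,d\theta .
\]
We have $\partial_tH(e^{i\theta-t})=i\partial_\theta H(e^{i\theta-t})$. After integration by parts the sum telescopes, and
\[
R'(t)=-i\frac{(it)^k}{k!}\int_0^{2\pi}H(e^{i\theta-t})\chi^{(k+1)}(\theta)\,d\theta .
\]
Hence $|R(0)|\le Ce^{-cN\eps}+C\int_0^\eps t^ke^{-cNt}dt\le CN^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with item (i). Let $J=[s_1,s_2]$. We assume that $\|Y_N\|\le1$ and drop the index $N$ from $Y_N$. The polynomial $Y$ contains only powers $z^m$ with
\begin{equation}\label{eq:range}
(1-s_2)N\le m\le(1-s_1)N .
\end{equation}
Consider the open sets
\[
S_0=\{\zeta\in\Gamma:h_\tau(\zeta)<1-s_2\},\qquad S_1=\{\zeta\in\Gamma:h_\tau(\zeta)>1-s_1\}.
\]
The hypothesis means that $K\cap\Gamma\subset S_0\cup S_1$. For $s\in J$, the function $p_\tau(s,\cdot)$ equals $0$ on $S_0$ and $2b$ on $S_1$. We will use several times that $\|XY\|^2\le5\langle XY,Y\rangle$ for any matrix $X$ with $0\le X\le5\id$.

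\textbf{A fixed horizon.} Fix $T_0\ge1$ and put $w_0=\int_0^{T_0}e^{-2tb}dt$ on $\TT$. A direct computation gives $0\le1/w_0-2b_+\le1/T_0$.

By \eqref{eq:range}, any fixed polynomial in $A_N$ and $A_N^*$ acts on $Y$, for large $N$, as multiplication by the same polynomial in $a$ and $\bar a$. Truncating the exponential series approximates $W_N(T_0)$ and $w_0$ by such polynomials, uniformly in $N$. The spectrum of $W_N(T_0)$ and the range of $w_0$ lie in $[1/5,T_0e^{4T_0}]$, where $1/x$ is a uniform limit of polynomials. So $\|P_N(T_0)Y-Y/w_0\|\to0$, and
\begin{equation}\label{eq:fixed}
\|P_N(T_0)Y-2b_+Y\|\le1/T_0+o(1).
\end{equation}
Since $P\le P_N(T_0)$ for large $N$, and $T_0$ is arbitrary,
\begin{equation}\label{eq:upper}
\langle PY,Y\rangle\le\int2b_+|Y|^2d\mu+o(1).
\end{equation}

\textbf{The case $K\subset S_1$.} Choose $\chi\in C_c^\infty(S_1)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Let $F$ and $G$ be as in Lemma \ref{lem:primal}. On $\Gamma$ the Cauchy--Schwarz inequality gives $2b|F|^2\le\int_0^T|f(t,\cdot)|^2dt$. Therefore
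\begin{equation}\label{eq:lower}
\langle PY,Y\rangle\ge\int2b\chi|F|^2d\mu\ge\int2b\chi|Y|^2d\mu+2\re\int2b\chi\,G\,\overline Y\,d\mu .
\end{equation}
There are $c,\eps>0$ such that, for $\zeta\in\supp\chi$ and $0\le t\le\eps$,
\[
b(e^{-t}\zeta)\ge c,\qquad u_\tau(e^{-t}\zeta)\ge(1-s_1+c)t .
\]
At these points Lemma \ref{lem:primal} gives $|z^{-m}G|\le CNe^{-cNt}$ for all $m$ in the range \eqref{eq:range}. By Lemma \ref{lem:osc}, $\int b\chi z^{-m}G\,d\mu=O(N^{-2})$ uniformly in $m$. So the last term in \eqref{eq:lower} tends to $0$, and
\[
\langle PY,Y\rangle\ge\int2b_+|Y|^2d\mu-o(1).
\]
Together with \eqref{eq:fixed}, this gives
\[
\|(P_N(T_0)-P)Y\|^2\le5\langle(P_N(T_0)-P)Y,Y\rangle\le5/T_0+o(1).
\]
Using \eqref{eq:fixed} again and letting $T_0\to\infty$, we get $\|PY-2b_+Y\|\to0$, as required.

\textbf{The case $K\subset S_0$.} It suffices to show that $\langle PY,Y\rangle\to0$. We may assume that $\tau<\infty$, because $P_N(\infty)\le P_N(\tau_cN)$ and $h_\infty=h_{\tau_c}$.

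Apply Lemma \ref{lem:dual} with $\q(0)=\overline{P\y}$. This is allowed, since $A_N$ is real and so $\int_0^T\|\q\|^2dt=\langle P\y,\y\rangle\le5$. On $\TT$ we have $\overline{PY}=zQ_0$. Choose $\chi\in C_c^\infty(S_0)$ with $\chi=1$ on $K$. Then
\[
\langle PY,Y\rangle=\int\chi\,zQ_0Y\,d\mu+o(1).
\]
There are $c,\eps>0$ such that $b(e^{-t}\zeta)>0$ and $u_\tau(e^{-t}\zeta)\le(1-s_2-c)t$ for $\zeta\in\supp\chi$ and $0\le t\le\eps$. At these points $|z^{m+1}Q_0|\le CN^3e^{-cNt}$ for all $m$ in the range \eqref{eq:range}. By Lemma \ref{lem:osc}, $\int\chi z^{m+1}Q_0\,d\mu=O(N^{-2})$ uniformly in $m$. Hence $\langle PY,Y\rangle\to0$.

\textbf{The general case.} Let $\eta>0$. The open sets $S_0$, $S_1$ and $S_2=\{\zeta\in\TT:b(\zeta)<\eta\}$ cover $K$. Take continuous functions $\chi_j:\TT\to[0,1]$ with $\supp\chi_j\subset S_j$ and $\chi_0+\chi_1+\chi_2=1$ on $K$. Let $Y^j$ be the product of $Y$ and the Fej\'er mean of $\chi_j$ of order $\lfloor\sqrt N\rfloor$. Then $Y=Y^0+Y^1+Y^2+o(1)$.

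For large $N$ the $Y^j$ are states. They are localized in $J'\times\supp\chi_j$ for any compact interval $J'\subset(0,1)$ that contains $J$ in its interior. If $J'$ is close enough to $J$, the two cases above apply to $Y^0$ and $Y^1$. By \eqref{eq:upper} we have $\|PY^2\|^2\le10\eta+o(1)$, and clearly $\|p_\tau(s,\cdot)Y^2\|\le2\eta+o(1)$. Letting $\eta\to0$ proves item (i).

\textbf{Item (ii).} Suppose first that $\psi$ is supported in a compact interval $J\subset(0,1)$ that does not contain $1-h_\tau(\zeta)$. By the uniform continuity of $\psi$, we have $\|(z-\zeta)Y\|\to0$. So $Y$ is localized in $J\times K$ for every closed arc $K$ centred at $\zeta$. Item (i) gives $\|PY-p_\tau(s,\zeta)Y\|\to0$ for $s\in J$.

A general $\psi$ is the sum of two such functions, one on each side of $1-h_\tau(\zeta)$, and a continuous remainder that is arbitrarily small in $L^2(0,1)$. The claim now follows from \eqref{eq:bound}.

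\textbf{Item (iii).} Extend $P$ to $L^2(\TT)$ by zero on the orthogonal complement of the states. For all but countably many $s\in(0,1)$, the closed set $\Sigma_s=\{h_\tau=1-s\}\cup\partial\Gamma$ has measure zero. Fix such an $s$, and put $n=\lceil sN\rceil$ and $m=N-n$.

Let $\chi$ be continuous with support disjoint from $\Sigma_s$. Then $J\times\supp\chi$ misses the front for a small interval $J$ centred at $s$. Apply item (i) to $z^m$ times the Fej\'er mean of $\chi$ of order $\lfloor\sqrt N\rfloor$. This gives $z^{-m}Pz^m\chi\to p_\tau(s,\cdot)\chi$.

Such $\chi$ are dense in $L^2(\TT)$. So the uniformly bounded self-adjoint operators $z^{-m}Pz^m$ converge strongly to multiplication by $p_\tau(s,\cdot)$. Consequently
\[
\Phi(P)_{nn}=\langle\Phi(z^{-m}Pz^m)1,1\rangle\to\int\Phi(p_\tau(s,\cdot))\,d\mu .
\]
We integrate over $s\in(0,1)$ by dominated convergence. Since $0\le h_\tau\le1$, Fubini's theorem gives item (iii).
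\end{proof}

\section{Unstable sections}\label{sec:unstable}

We first recall the results that we need. Let $|t|<\gamma<\pi/2$ and put
\[
\omega(t)=\frac{\sin2\gamma}{\sin(\gamma-t)\sin(\gamma+t)},\qquad\Delta_N=\det\left(\frac{\omega^{(i+j)}(t)}{i!\,j!}\right)_{i,j=0}^{N-1}.
\]
Consider the $N\times N$ six-vertex model with domain wall boundary conditions and weights $\sin(\gamma-t)$, $\sin(\gamma+t)$, $\sin2\gamma$. By Izergin's formula (\cite{Ize}, see \cite[(1.7)]{BF}), its partition function is
\[
[\sin(\gamma-t)\sin(\gamma+t)]^{N^2}\Delta_N .
\]
Its configurations are in bijection with $\mathrm{ASM}_N$, and the configuration corresponding to $M$ has $2\iota(M)$ vertices of the first weight \cite[Section 2.1]{BDZ}. Finally, by \cite[Theorem 1.4]{BF} there are $C_0>0$ and $\kappa\in\RR$ such that
\begin{equation}\label{eq:BF}
\Delta_N=(1+o(1))\,C_0N^\kappa\left(\frac{\pi}{2\gamma\cos(\pi t/2\gamma)}\right)^{N^2}.
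\end{equation}

\begin{proof}[Proof of Theorem \ref{unstable}]
\textbf{Item (i).} We have $\cosh\nu x-1\ge\nu^2(\cosh x-1)$ and $1-\cos\nu\delta\le\nu^2(1-\cos\delta)$. Hence
\[
\cosh\nu x-\cos\nu\delta\ge\frac{1-\cos\nu\delta}{1-\cos\delta}\,(\cosh x-\cos\delta),
\]
and \eqref{eq:hinf} gives $\max h_\infty=h_\infty(1)=1-s_*$. The strict convexity of the tangent on $(0,\pi/2)$ shows that $s_*>0$.

Let $s>s_*$. The upper bound follows from \eqref{eq:bound}. The lower bound follows from Theorem \ref{main}(ii) with $\zeta=1$ and $\psi$ supported in $(s_*,s)$.

Let $s<s_*$, and choose $\eps>0$ with $s+2\eps<s_*$. Put $k=\lceil\eps N\rceil$. For large $N$, a maximizing unit vector can be written as $\y=E_N^k\tilde\y$, where $\tilde\y$ is localized in $[\eps,s+2\eps]\times\TT$. This set misses the front, and $p_\tau$ vanishes on it. By Theorem \ref{main}(i), the cost of $\tilde\y$ tends to $0$. If $\f$ satisfies \eqref{eq:moment} for $\tilde\y$, then $E_N^k\f$ satisfies it for $\y$ and has no larger energy. So the cost of $\y$ tends to $0$ as well.

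\textbf{Item (ii).} In the basis $1,z,\dots,z^{N-1}$, the matrix $e^{-tA_N}$ is the lower triangular Toeplitz matrix of $e^{-ta}$. Hence the $(i,j)$ entry of $W_N(\infty)$ is the coefficient of $z_1^iz_2^j$ in
\[
\mathcal K(z_1,z_2)=\int_0^\infty\frac{e^{-t(a(z_1)+a(z_2))}}{1-z_1z_2}\,dt=\frac1{(1-z_1z_2)(2\lambda+z_1+z_2)} .
\]
In particular, $W_{N-1}(\infty)$ is the leading block of $W_N(\infty)$. The state $(1,0,\dots,0)$ is $z^{N-1}$. By Cramer's rule, its cost is the stated ratio of determinants.

Let $w(z)$ be the inverse of $Z_\delta$ with $w(0)=\delta$, so that $w'=-\sin^2w/\sin\delta$. With $w_j=w(z_j)$ we have
\[
1-z_1z_2=\frac{\sin\delta\,\sin(w_1+w_2-\delta)}{\sin w_1\sin w_2},\qquad2\lambda+z_1+z_2=\frac{\sin\delta\,\sin(w_1+w_2)}{\sin w_1\sin w_2}.
\]
Take $\gamma=(\pi-\delta)/2$ and $t=\delta-\gamma$. Then $|t|<\gamma<\pi/2$, and
\[
\mathcal K(z_1,z_2)=\frac{w'(z_1)w'(z_2)}{\sin\delta}\;\omega\big(t+(w_1-\delta)+(w_2-\delta)\big).
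\]
The Taylor coefficients of the functions $w'(z)(w(z)-\delta)^k$, $0\le k<N$, form a triangular matrix with diagonal entries $(-\sin\delta)^{k+1}$. Therefore
\[
\det W_N(\infty)=(\sin\delta)^{-N}(\sin\delta)^{N(N+1)}\Delta_N=(\sin\delta)^{N^2}\Delta_N .
\]
The three vertex weights are $2\lambda\sin\delta$, $\sin\delta$ and $\sin\delta$. So Izergin's formula reads
\[
(2\lambda\sin^2\delta)^{N^2}\Delta_N=(\sin\delta)^{N^2}\sum_{M\in\mathrm{ASM}_N}(2\lambda)^{2\iota(M)},
\]
which gives the formula for $\det W_N(\infty)$.

Finally, $\pi/2\gamma=\nu$ and $\cos(\pi t/2\gamma)=\sin\nu\delta$. By \eqref{eq:BF},
\[
\det W_N(\infty)=(1+o(1))\,C_0N^\kappa\left(\frac{\nu\sin\delta}{\sin\nu\delta}\right)^{N^2},
\]
and the asymptotics of the ratio follows.
\end{proof}

\begin{remark}
For $0<\lambda<1$, no section is globally null-controllable under an energy constraint, since $P_N(\infty)>0$. The infinite system \eqref{eq:infinite} is. Indeed, a trajectory of a section, extended by zeros, is a trajectory of \eqref{eq:infinite}. By Theorem \ref{unstable}(i), every finitely supported state can thus be stopped with arbitrarily small energy. A small tail is then removed using \eqref{eq:bound}, which holds in $\ell^2$ as well.
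\end{remark}

\section{Discussion of the results and further questions}\label{sec:disc}

The Jordan block was chosen in \cite{AIMR} because its sections behave differently from the whole system. Theorem \ref{main} shows that the difference reaches into the bulk of the chain. At a distance of order $N$ from both ends, the inverse Gramian still depends on where the ends are. At each position it charges a frequency either the full translation invariant price or nothing.

The form $a(z)=\lambda+z$ matters for the explicit formulas, but not for the existence of the front. For finite $\tau$, Proposition \ref{prop:exist} and Theorem \ref{main} remain true for $A_N=a(E_N)$, where $a$ is any nonconstant real polynomial and $b=\re a$. Apart from numerical constants, the proofs need two changes, both in Lemma \ref{lem:dual}. The term $q_N(t)$ becomes the polynomial part of $aQ_t$, which is bounded in $\DD$ by $C\|\q(t)\|$. The bound $|b|\le2/N$ becomes $|b|\le C/N$.

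Several questions remain. Theorem \ref{main}(i) does not cover states that concentrate on the front or at the ends of the chain, and it would be interesting to find the width and the profile of the transition layer. We have no closed formula for $h_\tau$ when $\tau<\tau_c$ or $\lambda=0$. Our proofs also use that $A_N$ is triangular and that every coordinate is controlled. We do not know what replaces the obstacle problem when the coupling acts in both directions, or when only some of the equations carry a control.

\end{document}
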